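\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{tikz}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[bookmarks=true]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}
\spnewtheorem{requirement}{Requirement}{\bfseries}{\itshape}
\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}
\renewenvironment{proof}[1][Proof]{\par\noindent\textit{#1.}\enspace}{\qed\par}

\begin{document}
\title{On the Trade-off Between Agents and Rounds in Partially Observed Integer Polygons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Agents and Rounds in Partially Observed Polygons}
\institute{}
\maketitle

\begin{abstract}
We study how many agents and how many parallel deployment rounds a central controller needs to cover an unknown polygon with a connected line-of-sight network. The polygon may have holes, its corners are integer points of a known $M\times M$ square, and agents recognize the walls and corners they see. Let $g$ be its guard number and $L$ its link radius from the deployment point. Even with a map, $g-1$ agents and $L-1$ rounds are necessary. For every $t\ge1$, we give a randomized algorithm that needs no map, finishes in $O(tL)$ rounds, and uses $O(gM^{1/t}\log M)$ agents in expectation. For agents that stay where they are placed and $4\le L\le g\le\sqrt M$, this trade-off is worst-case optimal up to constant factors in both budgets. In the same range, we determine the optimal order of the number of rounds for $\Omega(g\log^3M)$ agents that may relocate. Every deterministic algorithm loses a factor polynomial in $M$ in one of the two budgets on some polygon.
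\end{abstract}

\section{Introduction}
A mobile ad hoc network (MANET) sent into a mine or a damaged building has to discover the space while covering it, and it must stay in contact with the entrance. Meriaux et al.~\cite{meriaux2025,meriaux2026} model this task as the \emph{Partially Observable Cooperative Guard Art Gallery Problem} (POCGAGP). In each round, agents may be placed only at points that are already visible, and the world must be covered with at most $N_{\max}$ agents within $T_{\max}$ rounds. The algorithms that succeed form the class of \emph{World Coverage Algorithms}~\cite{meriaux2026}. This class depends on the two budgets, so the basic question is for which pairs $(N_{\max},T_{\max})$ the problem can be solved.

The guarantees we know of bound the agents by the number $n$ of corners and the number $h$ of holes. CADENCE~\cite{meriaux2025,meriaux2026} covers orthogonal worlds with $\frac n2+h-2$ agents and as many rounds, and its selection heuristics have been compared experimentally~\cite{benmansour,meriaux2026}. Distributed algorithms, whose running times also include motion and messages, use about $\frac n2+h$ agents~\cite{obermeyer} or $\frac{n+h}2$ agents~\cite{augustine}. Without holes, their time can be bounded through the diameter of the medial axis, using up to $n$ agents~\cite{ashok}. Such bounds can be far above what a given world requires (see Remark~\ref{rem:cadence}). The need for competitive online guard placement was pointed out by Fekete and Schmidt~\cite{fekete}. We compare both budgets with what a controller holding the map would need, namely the guard number $g$ and the link radius $L$, for worlds with integer corners in a known square $[0,M]^2$.

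We make three contributions. First, we present the randomized algorithm PULSE (Probing Unresolved Lines of Sight for Exploration). For any $t\ge1$, it covers every such world, orthogonal or not, in $O(tL)$ rounds with $O(gM^{1/t}\log M)$ agents in expectation (Theorem~\ref{thm:main}). In particular, \emph{both} budgets can be within $O(\log M)$ of optimal on every such world. Second, we prove that this entire curve is worst-case optimal for agents that are not relocated, when $4\le L\le g\le\sqrt M$. In that range we also show that $N=\Omega(g\log^3M)$ relocating agents need $\Theta(L+L\log M/\log(NL/g))$ rounds (Theorems~\ref{thm:reloc} and~\ref{thm:lower}). Third, we show that randomness is essential: a deterministic algorithm must lose a factor $\Omega(M^{1/8})$ in agents or in rounds on some world (Theorem~\ref{thm:det}).

The main difficulty is that one line of sight may pass through a long sequence of unexplored rooms, so advancing the frontier room by room is too slow. PULSE instead samples \emph{segments} that start in the known region and have not yet been settled. Each segment is settled by seeing one point of it, and a few agents that settle a random sample settle most of the other segments too.

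Several of our tools are borrowed. Choosing guards in the field of view of a sampled point is the dual sampling of Gonz\'alez-Ba\~nos and Latombe~\cite{gonzalez}. Our weight doubling follows~\cite{bronnimann,clarkson,littlestone}, and its use on samples is a standard online-to-batch conversion~\cite{helmbold}. Related ideas appear in online set cover~\cite{alon,gupta}, and trade-offs of a similar shape appear in stochastic cover with limited adaptivity~\cite{agarwal}. Rounding guards to a fine grid goes back to~\cite{bonnet,efrat}. The rounding theorem of~\cite{bonnet} assumes general position, so we prove the version that we need.

\section{Mathematical Background}
We use the terminology of~\cite{meriaux2026}. Logarithms written $\log$ are in base $2$.

\begin{definition}[World, $M$-world]
A \textbf{world} $W$ is a closed simple polygon from which the interiors of finitely many pairwise disjoint closed simple polygons, lying in its interior, have been removed. These are its \textbf{holes}. It is \textbf{orthogonal} if all edges are axis-parallel. For an integer $M\ge2$, it is an \textbf{$M$-world} if all its corners lie in $\{0,\dots,M\}^2$.
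\end{definition}

\begin{definition}[Field of view, Visibility graph]
A point $x$ \textbf{sees} $y$ if $\overline{xy}\subseteq W$. The \textbf{field of view} $F(S)$ of a finite set $S\subset W$ is the closed set of points seen by some point of $S$, and $F(x)=F(\{x\})$. We say that $S$ \textbf{covers} $W$ if $F(S)=W$. The \textbf{visibility graph} $G(S)$ joins the points of $S$ that see each other.
\end{definition}

\begin{definition}[Guard number, Link radius]
The \textbf{guard number} $g$ is the minimum size of a set that covers $W$; its points may have arbitrary real coordinates. The \textbf{link distance} between two points is the least number of segments of a polygonal path joining them in $W$. Given $x_d\in W$, the \textbf{link radius} $L$ is the largest link distance from $x_d$ to a point of $W$.
\end{definition}

\begin{definition}[Tile]
Let $\Lambda$ be the set of lines through two points of $\{0,\dots,M\}^2$, and let $V$ be the set of vertices of their arrangement in $[0,M]^2$. A \textbf{tile} of an $M$-world $W$ is a closed two-dimensional face of this arrangement that is contained in $W$.
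\end{definition}

\begin{remark}\label{rem:sep}
Tiles are convex and their union is $W$. Points of $V$ have rational coordinates with denominators at most $2M^2$. Hence the distance from a point of $V$ to a line through two points of $V$ is either $0$ or at least $M^{-O(1)}$.
\end{remark}

\begin{remark}\label{rem:fan}
We use the usual fan decomposition of a field of view. A point $z$ in the interior of a tile is not collinear with two corners. For corners $a,b$ that are consecutive in angular order around $z$, let $K(z)$ be the closed convex cone with apex $z$ spanned by $a$ and $b$. Its interior contains no corner, so its interior rays are all stopped by one edge $e$. Let $H$ be the closed half-plane that is bounded by the line of $e$ and contains the tile. Then $\Delta(z)=K(z)\cap H$ is a triangle whose side opposite $z$ lies in $e$, and $F(z)$ is the union of these triangles. The angular order and the edges $e$ do not change while $z$ moves in the interior of the tile.
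\end{remark}

\section{The Partially Observable Cooperative Guard Art Gallery Problem (POCGAGP)}
A central controller knows $M$ and a \emph{deployment point} $x_d$ in an otherwise unknown $M$-world $W$. It is not given $g$ or $L$. The deployment point has the same sensor as an agent.

\begin{assumption}[Sensing]\label{asp}
An agent at $x$ reports $F(x)$ and, for each $z\in F(x)$, the directions in which one can move from $z$ while staying in $W$.
\end{assumption}

Thus visible walls are recognized, and so is the shape of a visible corner. CADENCE relies on information of this kind to identify $270^\circ$ corners.

The set $\A$ of agents is initially empty. In one \emph{round}, the controller replaces $\A$ by a finite set $\A^+\subseteq F(\A\cup\{x_d\})$. This is one application of the transition rule of~\cite{meriaux2026}, so rounds count batches of placements and not distance walked. We allow the choice to depend on all past observations and on random bits. The deployment ends when $W$ is covered, and it is subject to the following requirements.

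\begin{requirement}[Connectivity]\label{req:conn}
After every round, $G(\A\cup\{x_d\})$ is connected.
\end{requirement}

\begin{requirement}[Monotonicity]\label{req:cov}
No round removes a point from $F(\A\cup\{x_d\})$.
\end{requirement}

The costs are the number of rounds and the largest value of $|\A|$. An algorithm is \emph{stationary} if $\A\subseteq\A^+$ in every round. Stationary algorithms meet both requirements automatically.

\begin{remark}
Every algorithm, even one that knows $W$, needs at least $g-1$ agents. It also needs at least $L-1$ rounds, since whatever is seen after $T$ rounds is within link distance $T+1$ of $x_d$.
\end{remark}

\begin{remark}\label{rem:cadence}
Algorithms that use only $270^\circ$ corners can be far from both bounds. Let $r=\lfloor\sqrt{M-1}\rfloor$, cut the rectangles $[0,i]\times[0,r^2+1-i^2]$, $1\le i\le r$, out of $[0,M]^2$, and take $x_d=(0,r^2)$. The point $(M,M)$ sees everything, so $g=1$ and $L\le2$. The point $x_d$ and the $r$ corners of $270^\circ$ have a path as their visibility graph, and only the last of them sees $(r,0)$. So CADENCE needs $\Omega(\sqrt M)$ agents and rounds, whereas Theorem~\ref{thm:main} gives $O(\log M)$ of each.
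\end{remark}

\section{The PULSE Algorithm}
\subsection{Description}
PULSE works with two finite sets that depend only on $M$. Put $\varepsilon=M^{-C_0}$, where $C_0$ is a large integer constant fixed in the proof of Lemma~\ref{lem:sites}.

\begin{definition}[Site, Test point]
Add to $\Lambda$ the axis-parallel lines whose coordinate is a multiple of $\varepsilon^{48}$. The vertices of the resulting arrangement in $[0,M]^2$ form the set $Q$ of \textbf{sites}. Now take the arrangement of all lines through two sites. Its vertices in $[0,M]^2$, together with one point from each of its open two-dimensional faces in $[0,M]^2$, form the set $P$ of \textbf{test points}.
\end{definition}

Both sets contain $V$ and have size $M^{O(1)}$. Agents play two roles. \emph{Sentries} stand on sites and will eventually cover $W$; their set is denoted by $S$. \emph{Probes} collect information and connect the sentries. We count agents with multiplicity if they share a position.

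The algorithm runs in \emph{phases}. At the start of a phase, it fixes
\[
X=\{x_d\}\cup\big(P\cap F(S)\big).
\]

\begin{definition}[Witness, Resolved pair]
The \textbf{witness} of $(x,y)\in X\times P$ is the point of $\overline{xy}$ farthest from $x$ that is seen by $x$. The pair is \textbf{resolved} if $F(S)$ contains $y$, or contains a point at which $\overline{xy}$, traversed from $x$, exits $W$. The set of unresolved pairs is denoted by $\U$.
\end{definition}

By Assumption~\ref{asp}, the controller always knows $\U$. It learns the witness of $(x,y)$ by placing a probe at $x$. A phase ends when $\U=\emptyset$. We will use two immediate properties:
\begin{enumerate}
\item[(P1)] If a sentry sees the witness of a pair, then the pair is resolved.
\item[(P2)] When a phase ends, every test point seen from $X$ is seen by a sentry.
\end{enumerate}

\noindent\textbf{The learner.} Sentries are chosen by a learner, which is restarted in every phase. Its state consists of a guess $b$, a weight $\omega(q)$ for each site $q$, and a set of \emph{active} sites. Initially $b=1$, all weights are $1$, and no site is active. A state \emph{serves} $w\in W$ if the active sites in $F(w)$ have total weight at least $\omega(Q)/(2b)$.

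The learner is fed witnesses on which probes stand. A served witness changes nothing. An unserved witness $w$ is a \emph{mistake}: the learner doubles the weights of the active sites in $F(w)$, and then activates the other sites in $F(w)$. Let $\lambda=\lceil\log(2|Q|)\rceil$. After $4b\lambda$ mistakes with guess $b$, the learner doubles $b$, resets all weights to $1$, and deactivates all sites.

\begin{algorithm}[t]
\caption{PULSE}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $M$, $x_d$, and a parameter $t\ge1$.
\State $k\gets\lceil M^{1/(2t)}\rceil$;\quad $\delta\gets k^{-4}$;\quad $S\gets\emptyset$
\While{$F(S)\ne W$}\Comment{one phase}
  \State $X\gets\{x_d\}\cup(P\cap F(S))$;\quad $s\gets1$;\quad restart the learner
  \While{$\U\ne\emptyset$}\Comment{one iteration}
    \State $u\gets|\U|$; the iteration is \emph{exhaustive} if $s\ge u$
    \State List all of $\U$ if exhaustive, else $s$ independent uniform pairs of $\U$
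    \State Place a probe at $x$ for each listed pair $(x,y)$\Comment{first round}
    \State Place a probe at the witness of each listed pair\Comment{second round}
    \If{exhaustive}
      \State For each witness, place a sentry on a site it sees\Comment{third round}
    \Else
      \State Feed the $s$ witnesses to the learner, in order
      \State Pick $i\in\{1,\dots,s\}$ uniformly; take the state just before witness $i$
      \State In that state, draw $\lceil2b\ln(1/\delta)\rceil$ independent sites from $\omega/\omega(Q)$
      \State Place sentries on the drawn sites active in that state\Comment{third round}
    \EndIf
    \State \textbf{if} $|\U|\le u/k$ \textbf{then} $s\gets\max(1,s/k)$ \textbf{else} $s\gets ks$\label{line:s}
  \EndWhile
\EndWhile
\end{algorithmic}
\end{algorithm}

PULSE is given as Algorithm~\ref{alg}. All its placements are at visible points, because $X$ is visible, a witness is seen by the probe at $x$, and an active site is seen by the probe that activated it. Every witness sees some site, for instance a vertex of its tile. The outer test can be evaluated by Assumption~\ref{asp}, since a non-empty $F(S)$ equals $W$ exactly when it is relatively open in $W$.

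\subsection{Agents and Rounds}

\begin{theorem}\label{thm:main}
For every $t\ge1$, PULSE is a stationary algorithm that covers every $M$-world. It always finishes in $O(tL)$ rounds, and the expected number of agents is $O(gM^{1/t}\log M)$.
\end{theorem}

We write $X_j$ and $S_j$ for the sets $X$ and $S$ at the start of phase $j\ge1$. If the algorithm has already stopped, they keep their final values. The proof uses three lemmas, which are stated and proved after it.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $x_d\in X_1$, Lemma~\ref{lem:spread} shows that there are at most $2L+1$ phases. Each takes $O(t)$ rounds by Lemma~\ref{lem:phase}.

By Lemma~\ref{lem:sites}, some set $Q^*$ of at most $200g$ sites covers $W$. Let $g_j$ be the number of sites of $Q^*$ that see the witness of a pair unresolved at the start of phase $j$. Suppose that $q$ is counted in $g_j$. Then all of $F(q)$ is within link distance $3$ of $X_j$, so $F(q)\subseteq F(S_{j+7})$ by Lemma~\ref{lem:spread}. By (P1), $q$ is not counted in phase $j+7$ or later. Hence, on every run,
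\begin{equation}\label{eq:sum}
g_j\le200g\qquad\text{and}\qquad\sum_jg_j\le1400g.
\end{equation}
By Lemma~\ref{lem:phase}, given the history before phase $j$, that phase places $O(k^2g_j\log M)$ agents in expectation. We sum over $j$ and use $k^2\le4M^{1/t}$.
\end{proof}

\begin{lemma}\label{lem:phase}
Suppose that a set of $\gamma$ sites sees the witnesses of all pairs unresolved at the start of a phase. Then the phase always takes $O(t)$ rounds, and it places $O(k^2\gamma\log M)$ agents in expectation.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:phase}]
If $\gamma=0$, the phase is empty. For $\gamma\ge1$, we first prove two claims.

\medskip
\noindent\textbf{Claim 1.} \emph{Throughout the phase $b<2\gamma$, and there are at most $16\gamma\lambda$ mistakes.}

\begin{proof}[Proof of Claim 1]
Suppose that $4b\lambda$ mistakes are made with a guess $b\ge\gamma$. Each multiplies $\omega(Q)$ by at most $1+1/(2b)$, so afterwards $\omega(Q)\le|Q|e^{2\lambda}$. One of the $\gamma$ sites sees at least $4\lambda$ of these mistakes, so its weight is at least $2^{4\lambda-1}$. This gives $16^\lambda\le2|Q|e^{2\lambda}\le(2e^2)^\lambda$, which is false. So a guess $b\ge\gamma$ is never doubled. The guesses are therefore smaller than $2\gamma$, and their sum is smaller than $4\gamma$.
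\end{proof}

\medskip
\noindent\textbf{Claim 2.} \emph{Condition on the history before a non-exhaustive iteration. If $\mu$ is its number of mistakes and $\U^+$ is the set of pairs unresolved after it, then}
\[
\E\,|\U^+|\le\Big(\frac{\E\mu}{s}+\delta\Big)|\U|.
\]

\begin{proof}[Proof of Claim 2]
For fixed $i$, the $i$th listed pair is uniform in $\U$ and independent of the state just before it. So the expected fraction of pairs of $\U$ whose witness this state does not serve equals the probability that witness $i$ is a mistake. Averaging over $i$ gives $\E\mu/s$. If the chosen state serves a witness, then each draw gives an active site that sees it with probability at least $1/(2b)$. All draws miss with probability at most $\delta$. The claim now follows from (P1).
\end{proof}

\medskip
Call an iteration a \emph{success} if the test in line~\ref{line:s} holds, and a \emph{failure} otherwise. Exhaustive iterations are successes by (P1). Put $U=|P|(|P|+1)$ and $t_0=\lfloor\log_kU\rfloor+1=O(t)$. Since $|\U|\le U$, there are at most $t_0$ successes. A failure requires $s<U$, so $\log_ks$ never exceeds $t_0$. Each failure raises $\log_ks$ by one, and each success lowers it by at most one. Hence there are at most $2t_0$ failures, and the phase takes at most $9t_0$ rounds.

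Let $B$ be the sum of $s$ over all iterations, and $B_f$ the sum over failures. A success that lowers $s$ from $k^e$ to $k^{e-1}$ can be matched with the latest earlier failure that raised it from $k^{e-1}$ to $k^e$. This matching is injective, so
\[
B\le(k+1)B_f+t_0.
\]
By Claim~2 and Markov's inequality, an iteration fails with conditional probability at most $k(\E\mu/s+\delta)$. Multiplying by $s$, summing over iterations, and applying Claim~1, we get
\[
\E B_f\le16k\gamma\lambda+k^{-3}\,\E B.
\]
As $(k+1)k^{-3}\le\frac12$ and $B$ is bounded, these inequalities give $\E B=O(k^2\gamma\log M)$. The probes and the sentries of an exhaustive iteration number at most $3B$. The other sentries number at most $3t_0\lceil16\gamma\ln k\rceil=O(\gamma\log M)$.
\end{proof}

\begin{lemma}\label{lem:spread}
If $z\in W$ is within link distance $m$ of a point of $X_j$, then $z\in F(S_{j+2m+1})$.
\end{lemma}

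\begin{proof}[Proof of Lemma~\ref{lem:spread}]
We first replace a single link by a link between test points.

\medskip
\noindent\textbf{Claim 3.} \emph{If a point of a tile $C$ sees a point of a tile $C'$, then a test point of $C$ sees a test point of $C'$.}

\begin{proof}[Proof of Claim 3]
We may assume that $C\ne C'$. The segment between the two points is covered by tiles. Hence there are distinct tiles $C=C_0,\dots,C_r=C'$ such that each $C_{i-1}\cap C_i$ meets the segment. Each of these intersections is a vertex or an edge of the arrangement of $\Lambda$.

Take a line containing the segment. If it contains no point of $V$, translate it until it first does. If it then contains only one, rotate it about that point until it first contains another. No point of $V$ crosses or leaves the line during this motion, so the final line still meets every $C_{i-1}\cap C_i$. It passes through two sites, so it meets $C_{i-1}\cap C_i$ in a test point $p_i$. We have $\overline{p_ip_{i+1}}\subseteq C_i$, and the points $p_i$ are collinear. Therefore $\overline{p_1p_r}\subseteq W$.
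\end{proof}

\medskip
Take a path with $m$ links from $x\in X_j$ to $z$, and choose a tile containing each of its vertices. In the last tile, choose an open face of the arrangement of lines through two sites that has $z$ in its closure. Let $p$ be the test point of this face. By Claim~3 and the convexity of tiles, there is a path from $x$ to $p$ with at most $2m+1$ links whose vertices after $x$ are test points. By (P2), each phase advances at least one link along this path, so some $q\in S_{j+2m+1}$ sees $p$.

The boundary of $F(q)$ lies on edges of $W$ and on lines through $q$ and a corner. All of these lie on lines through two sites. So $F(q)$ contains the whole face of $p$ and, being closed, contains $z$.
\end{proof}

\begin{lemma}\label{lem:sites}
If $C_0$ is large enough, then every $M$-world with guard number $g$ is covered by at most $200g$ sites.
\end{lemma}

Sites near a guard need not see everything that the guard sees, because of very thin cones. We therefore move a given point towards a nearby degenerate position, and use a guard that keeps seeing it during this motion.

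\begin{proof}[Proof of Lemma~\ref{lem:sites}]
Write $\alpha\preceq\beta$ if $\alpha\le M^c\beta$ for an absolute constant $c$ that does not depend on $C_0$. Finitely many such constants occur, and $C_0$ is taken large compared with them.

\smallskip
\noindent\textbf{The sites.} Let $\Gamma$ be a set of $g$ points covering $W$, and let $\rho=M^{-6}$. For $x\in\Gamma$ and $\eta\in\{\rho,\varepsilon^3,\varepsilon^{12},\varepsilon^{48}\}$, let $B_\eta(x)$ be a $3\times3$ block of cells of the grid $\eta\mathbb{Z}^2$ whose central cell contains $x$. This block contains the disk of radius $\eta$ around $x$ and has diameter less than $5\eta$.

Disjoint edges of $W$ are at distance at least $1/(\sqrt2M)$. So the edges that meet the block pairwise share endpoints, and there are at most three of them. Their lines cut the block into at most seven convex \emph{parts}, each with at most seven vertices. The interior of a part avoids $\partial W$. We put into $Q^*$ the vertices of all parts contained in $W$.

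We also put into $Q^*$ a vertex $v(x)$ of the smallest closed face of the arrangement of $\Lambda$ that contains $x$. Any closed half-plane that is bounded by a line of $\Lambda$ and contains $x$ also contains $v(x)$. Then $Q^*\subseteq Q\cap W$ and $|Q^*|\le(4\cdot49+1)g$. Since $F(Q^*)$ is closed, it suffices to show that $Q^*$ sees every $y\in W$ that lies on no line through two points of $V$.

\smallskip
\noindent\textbf{Coordinates.} Such a point $y$ is interior to a triangle $v_0v_1v_2$ formed by vertices of one tile. Number the vertices by decreasing barycentric coordinate of $y$. Then $y=Y(p_1,q_1)$ for some $p_1,q_1\in(0,1]$, where
\[
Y(p,q)=\frac{v_0+pv_1+pq\,v_2}{1+p+pq},\qquad(p,q)\in[0,1]^2.
\]
For a corner $a\ne v_0$, let $d_a=a-Y(p,q)$. For a corner $a=v_0$, let $d_a=(v_0-v_1)+q(v_0-v_2)$. In both cases $a-Y(p,q)$ is a non-negative multiple of $d_a$, and a positive multiple when $p>0$.

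We have $1\preceq|d_a|\preceq1$ on $[0,1]^2$. For $a=v_0$, the lower bound holds because $|d_a|$ is at least the distance from $v_1$ to the line $v_0v_2$. For $a\ne v_0$, some axis-parallel line through $a$ misses $v_0$. The tile lies on one side of this line, and $v_0$ has barycentric weight at least $\frac13$, so Remark~\ref{rem:sep} gives the bound. It follows that $Y$ and the directions $u_a=d_a/|d_a|$ are Lipschitz on $[0,1]^2$, with constants $\preceq1$.

For distinct corners $a,b$, the affine function $f(z)=\det(a-z,b-z)$ does not change sign on the tile. Each $f_i=|f(v_i)|$ satisfies $f_i=0$ or $1\preceq f_i$, and
\begin{equation}\label{eq:det}
|\det(d_a,d_b)|=
\begin{cases}
(f_0+pf_1+pqf_2)/(1+p+pq)&\text{if }v_0\notin\{a,b\},\\
f_1+qf_2&\text{otherwise.}
\end{cases}
\end{equation}

\smallskip
\noindent\textbf{The motion.} Choose $\sigma\in\{\varepsilon,\varepsilon^4,\varepsilon^{16}\}$ such that neither $p_1$ nor $q_1$ lies in $[\sigma^4,\sigma)$. This is possible because the three intervals are disjoint. Obtain $(p_i,q_i)$ from $(p_1,q_1)$ by dividing by $i$ each coordinate that is smaller than $\sigma^4$. The points $y_i=Y(p_i,q_i)$ are interior to the tile. The parameters converge to a pair $(p^*,q^*)$ whose coordinates are each $0$ or at least $\sigma$, and they stay within $2\sigma^4$ of $(p_1,q_1)$.

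By Remark~\ref{rem:fan}, there are a guard $x\in\Gamma$ and consecutive corners $a,b$ such that $x\in\Delta(y_i)=K(y_i)\cap H$ for infinitely many $i$. We keep only these indices. Let $\theta^*\in[0,\pi]$ be the angle between $u_a$ and $u_b$ at $(p^*,q^*)$.

\smallskip
\noindent\textbf{Case 1:} \underline{$\theta^*=0$}. The cones $K(y_i)$ shrink to a ray from $Y(p^*,q^*)$ that contains $a$, $b$ and $x$. So $x$ is on the line $ab$, which meets $K(y_i)$ exactly in $\overline{ab}$. Thus $x\in\overline{ab}\cap H$. This set is an intersection of closed half-planes bounded by lines of $\Lambda$, so it contains $v(x)$. It is contained in $\Delta(y)$, so $v(x)$ sees $y$.

\smallskip
\noindent\textbf{Case 2:} \underline{$|x-y|<\rho$}. The point $y$ lies in a part of $B_\rho(x)$ contained in $W$, and the vertices of this part see it.

\smallskip
\noindent\textbf{Case 3:} \underline{$\theta^*>0$ and $|x-y|\ge\rho$}. By~\eqref{eq:det}, either $\theta^*=\pi$ or $\sigma^2\preceq\sin\theta^*$. The angle $\theta$ of $K(y)$ satisfies $|\theta-\theta^*|\preceq\sigma^4$, so $\sigma^2\preceq\theta$.

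We claim that corresponding vertices of $\Delta(y)$ and $\Delta(y_i)$ are at distance $\preceq\sigma^4$. This is clear for the apexes. If $a$ is on the line of $e$, then the vertex on the ray through $a$ is $a$ itself in both triangles. Otherwise this vertex is $a+\xi u_a/\langle\nu,u_a\rangle$, where $\nu$ is a unit normal of $e$ and $\xi$ is the signed distance from $a$ to the line of $e$. Here $1\preceq|\xi|\preceq1$ and the vertex lies in $[0,M]^2$, so $1\preceq|\langle\nu,u_a\rangle|$ for both triangles. The Lipschitz bound on $u_a$ now proves the claim for $a$, and $b$ is symmetric.

Since $x\in\Delta(y_i)$, the triangle $\Delta(y)$ has a point at distance less than $\sigma^3$ from $x$. So its interior meets the interior of a part $\Pi\subseteq W$ of $B_{\sigma^3}(x)$. This part is at distance at least $\rho/2$ from $y$, so it subtends at $y$ an angle $\preceq\sigma^3$, which is less than $\theta$. The arc of directions from $y$ to $\Pi$ meets the longer arc of directions of $K(y)$, so one of its endpoints lies in that arc. Hence some vertex $z$ of $\Pi$ lies in $K(y)$.

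Finally, the interior of the convex set $\Pi\cap K(y)$ meets $H$ and avoids $e$. Inside $K(y)$, the line of $e$ is contained in $e$. Therefore $\Pi\cap K(y)\subseteq H$, so $z\in\Delta(y)$ and $z$ sees $y$.
\end{proof}

\subsection{De-allocation}
The experiments of~\cite{meriaux2026} reuse agents that have become redundant. Doing the same with probes lets every phase spend a fixed share of the whole budget.

\begin{theorem}\label{thm:reloc}
There is a constant $C$ such that the following holds for all large $M$. Given $N$, some randomized algorithm meets Requirements~\ref{req:conn} and~\ref{req:cov}, never has more than $N$ agents, and covers each $M$-world with $N\ge Cg\log^3M$ within
\[
O\Big(L+\frac{L\log M}{\log(NL/g)}\Big)
\]
rounds, with probability at least $1-1/M$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:reloc}]
Let $R=\lceil\log(UM^4)\rceil=O(\log M)$, where $U=|P|(|P|+1)$. Run PULSE with $\delta=1/M$, with $s$ fixed at $\lfloor N/(24R)\rfloor$, and with no exhaustive iterations. Give up if more than $N$ agents would be needed. For each sentry, mark a witness probe that activated it and the probe at the origin $x$ of that witness. At the start of phase $j+5$, withdraw the unmarked probes of phase $j$.

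The withdrawn probes see only points within link distance $2$ of $X_j$, so Requirement~\ref{req:cov} holds by Lemma~\ref{lem:spread}. Each sentry stays joined through its marked probes to $x_d$ or to a sentry of an earlier phase. Each remaining witness probe keeps its origin, and each origin is $x_d$ or is seen by a sentry. So Requirement~\ref{req:conn} holds as well.

The bounds~\eqref{eq:sum} and Claims~1 and~2 are unaffected by these changes. Put $\kappa=(N/g)^{1/3}\ge2$. Since $\log^2M\le(N/(Cg))^{2/3}$, for large $C$ each iteration of phase $j$ multiplies $\E|\U|$ by at most
\[
\frac{16g_j\lambda}{s}+\frac1M\ \le\ \varphi_j:=\frac{g_j}{800g\kappa}+\frac1M\ \le\ \frac12 .
\]
Given the history before phase $j$, it therefore lasts more than
\[
R_j=\big\lceil\log(UM^4)/\log(1/\varphi_j)\big\rceil\le R
\]
iterations with probability at most $M^{-4}$. Shortest paths turn only at corners, so there are at most $2L+1\le M^3$ phases. With probability at least $1-1/M$, every phase $j$ thus lasts at most $R_j$ iterations. Assume that this happens.

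The unmarked probes present at any time come from at most six phases, so they number at most $12sR\le N/2$. The sentries and marked probes number $O(\sum_jRg_j\log M)=O(g\log^2M)$, which is at most $N/2$. So the algorithm does not give up.

By~\eqref{eq:sum}, only $O(\sqrt L)$ phases have $g_j>g/\sqrt L$, and these have $R_j=O(1+\log M/\log\kappa)$. The other phases have $R_j=O(1+\log M/\log(\kappa\sqrt L))$. The result follows because $\log(\kappa\sqrt L)$ is both $O(\sqrt L\log\kappa)$ and $\Theta(\log(NL/g))$.
\end{proof}

\section{Lower Bounds}
We now show that Theorems~\ref{thm:main} and~\ref{thm:reloc} cannot be improved in the worst case, even for orthogonal worlds without holes.

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ with the following property. For all large $M$ and all integers $4\le L\le g\le\sqrt M$, there is a random orthogonal $M$-world without holes, with guard number at most $g$ and link radius at most $L$, on which:
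\begin{enumerate}
\item[(a)] for every $t>0$, a stationary randomized algorithm that covers the world in at most $tL$ rounds in expectation uses at least $c\,gM^{c/t}\log M$ agents in expectation;
\item[(b)] a randomized algorithm that never has more than $N$ agents, and may relocate them, needs at least $c\big(L+L\log M/\log(1+NL/g)\big)$ rounds to cover the world with probability $\frac12$.
\end{enumerate}
With the map, $2g$ agents and $L$ rounds suffice for this world.
\end{theorem}

The constant in the exponent of (a) only rescales $t$. So (a) matches Theorem~\ref{thm:main} up to a constant factor in the rounds and a constant factor in the agents.

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=0.42]
\filldraw[fill=black!8,thick]
(-2,0)--(-2,6)--(1,6)--(1,4)--(2,4)--(2,2)--(8,2)--(8,6)--(11,6)--(11,4)--(14,4)--(14,3)--(18,3)--(18,2)--(12,2)--(12,0)--(10,0)--(10,5)--(9,5)--(9,0)--(8,0)--(8,1)--(4,1)--(4,0)--(0,0)--(0,5)--(-1,5)--(-1,0)--cycle;
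\draw[red,dashed] (0,1.5)--(8,1.5);
\draw[red,dashed] (10,2.5)--(18,2.5);
\fill[red] (-2,6) circle (0.2);
\fill[red] (0,1.5) circle (0.2);
\fill[red] (8,6) circle (0.2);
\fill[red] (10,2.5) circle (0.2);
\fill[blue] (-2,0) circle (0.2) node[left]{$x_d$};
\end{tikzpicture}
\caption{A chain of two stages with $m=2$. Two guards (red) cover each stage, but the height from which the whole funnel is visible is unknown.}
\label{fig:stage}
\end{figure}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $m=\lfloor\frac12\log M\rfloor-2$, $H=2^m$, $\ell=\lfloor L/4\rfloor$ and $r=\lfloor g/(2\ell)\rfloor$. Then $\ell\ge L/8$ and $r\ge g/L$.

Put $I_0=[0,H]$. For $1\le i\le m$, let $I_i$ be the lower or the upper half of $I_{i-1}$, according to a fair bit $\beta_i$. A \emph{stage} is the union of the shaft $[-2,-1]\times[0,H+2]$, the bridge $[-2,1]\times[H+1,H+2]$, the rectangle $[0,1]\times[0,H+2]$, and the funnel $\bigcup_{i=0}^m[0,2^{i+1}]\times I_i$. A \emph{chain} consists of $\ell$ stages, each shifted by $2H+2$ to the right of the previous one (see Figure~\ref{fig:stage}). Place $r$ chains at the bottoms of consecutive half-open horizontal bands of height $H+4$, and join their first shafts into one vertical hall. Let $x_d$ be the lower left corner of the hall. All bits are independent. After a translation, this is an orthogonal $M$-world without holes.

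For $y^*\in I_m$, the points $(-2,H+2)$ and $(0,y^*)$ cover their stage, and in a first stage they also cover the hall. So the guard number is at most $2r\ell\le g$. Going through $(-2,H+2)$, $(0,H+2)$, $(0,y^*)$ and $(2H,y^*)$ in each stage shows that the link radius is at most $4\ell\le L$. Placing agents at these points, in all chains in parallel, proves the last sentence of the theorem.

The bit $\beta_i$ affects its chain only to the right of the abscissa $2^i$ of its stage, which we call its \emph{threshold}. A bit is \emph{hidden} if no point of its chain at or beyond its threshold has been seen. Initially all $r\ell m$ bits are hidden, and none is hidden once the world is covered. Changing hidden bits changes no observation made so far. So, given the algorithm's random choices, its observations and the values of the other bits, the hidden bits are independent and fair.

\medskip
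\noindent\textbf{Claim 4.} \emph{Suppose that a round places $a$ agents at new positions in the band of a chain, and let $D$ be the number of bits of this chain that cease to be hidden. Then $D\le m$, and the conditional expectation of $D$ is at most $6\log(1+a)$.}

\begin{proof}[Proof of Claim 4]
Let the first hidden bit of the chain be the bit $\beta_{d+1}$ of some stage, and use the coordinates of this stage. Consider a segment in $W$ from a new agent $z$ to a point of the chain with abscissa at least $2^{d+1}$. Then $z$ lies in this chain or in the hall, and its abscissa is less than $2^{d+1}$.

Funnels lie at height at most $H$ and bridges at height at least $H+1$. So no segment passes through a funnel, a bridge and another funnel. This shows that $z$ has abscissa at least $-2$, and that the segment reaches no threshold of a later stage. In particular, $D\le m-d$. If $z$ is in the hall, then the segment crosses the square $[-1,0]\times[H+1,H+2]$ from left to right, so the height of $z$ is in $[H,H+3]$. In all cases $z$ is one of the $a$ agents in the band. We may therefore assume that $a\ge1$.

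Suppose that $D\ge u\ge2$, and put $i=d+u-1$. Then one of these segments crosses $[2^i,2^{i+1}]\times I_i$ from left to right. Its slope is at most $|I_i|/2^i$ in absolute value, so the height of its agent is within $2|I_i|$ of $I_i$. The interval $I_i$ is uniform among $2^{u-1}$ intervals with disjoint interiors, and at most six of them are this close to a given height. Hence $\Pr[D\ge u]\le12a\,2^{-u}$, which also holds for $u=1$. Therefore
\[
\E D\le\sum_{u\ge1}\min(1,12a\,2^{-u})\le\log(12a)+2\le6\log(1+a),
\]
as claimed.
\end{proof}

\medskip
Suppose that an algorithm covers the world with probability $p$, runs for at most $T$ rounds in expectation, and makes at most $A$ placements in expectation. We sum Claim~4 over all rounds and chains. The function $(x,y)\mapsto x\log(1+y/x)$ is concave and non-decreasing in both variables, so Jensen's inequality gives
\begin{equation}\label{eq:lb}
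p\,r\ell m\le6rT\log\Big(1+\frac{A}{rT}\Big).
\end{equation}

For (a), take $p=1$ and $T=tL$, and let $A$ be the expected number of agents. Then~\eqref{eq:lb} gives $m/48\le t\log(1+A/(gt))$. Using $e^z-1\ge ze^{z/2}$ for $z\ge0$, we obtain
\[
A\ge gt\big(2^{m/(48t)}-1\big)\ge\frac{\ln2}{48}\,g\,m\,2^{m/(96t)}.
\]
This proves (a), since $m\ge\frac14\log M$ for large $M$.

For (b), stop the algorithm after $T$ rounds, and take $p=\frac12$ and $A=NT$. Then~\eqref{eq:lb} gives $T\ge\ell m/(12\log(1+NL/g))$. Also $T\ge\ell$, because $D\le m$ in every round.
\end{proof}

\medskip
Our last theorem shows that no deterministic transition rule has a guarantee like that of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:det}
For all large $M$ and every deterministic algorithm, with relocation allowed, there is an orthogonal $M$-world, possibly with holes, with $g\le7M^{1/8}$ and $L\le4$, on which the algorithm takes more than $M^{1/8}$ rounds or uses more than $M^{1/4}$ agents.
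\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Let $T=\lfloor M^{1/8}\rfloor$ and $J=3T+3$, and let $u$ be the least integer with $2^u>M^{3/8}+1$. A \emph{row} is an integer in $[0,3^u)$ whose ternary digits are all $0$ or $1$. There are $2^u$ rows, and three rows with $y_1+y_3=2y_2$ must be equal~\cite{erdos}.

Put $H=10\cdot3^u$ and $D=3H$. Divide the box $[0,(J+1)D]\times[0,H]$ into rooms by the walls $[jD,jD+1]\times[0,H]$, $1\le j\le J$. The box has width $O(M^{7/8})$, so it fits in $[0,M]^2$. Row $y$ is \emph{open} in wall $j$ if the door $[jD,jD+1]\times[10y+1,10y+2]$ belongs to $W$. Let $x_d=(0,0)$. We will choose the doors so that some row is open in every wall.

Since $H/(D-1)\le\frac12$, the lower left corner of a room sees the upper half of every door on its right, and the upper left corner sees the lower half. Hence $g\le2(J+1)\le7M^{1/8}$. Each of these corners is reached from $x_d$ in three links through the common open row, so $L\le4$.

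A point \emph{marks} row $y$ if its height is in $[10y,10y+3]$. Each point marks at most one row. Suppose that a point $z$ with abscissa less than $jD$ sees a point with abscissa greater than $(j+2)D$. The segment passes through a door at the left face of every wall from $z$ up to wall $j+2$, and there are at least three such faces. Its heights there form an arithmetic progression, so any three consecutive rows satisfy $|10(y_1+y_3-2y_2)|\le2$. All these rows are therefore equal. The slope is then at most $1/D$ in absolute value, and $z$ is within horizontal distance $D$ of the first of these faces. So $z$ marks a row that is open in wall $j$.

Regard $x_d$ as placed in round $0$. For $i=0,\dots,T$, once the positions of round $i$ are chosen, open in walls $3i+1$, $3i+2$ and $3i+3$ exactly the rows that no position used so far marks. By induction and the previous paragraph, the positions of round $i$ have abscissa at most $3iD$, and nothing beyond $(3i+3)D$ has been seen after round $i$. The observations thus do not depend on the walls that are still undecided.

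If the algorithm asks for more than $M^{1/4}$ agents in some round, we give all remaining walls the doors of the last decided wall. Otherwise, the last room is still unseen after $T$ rounds. In both cases at most $1+TM^{1/4}<2^u$ rows have been closed, so some row is open in every wall.
\end{proof}

\section{Conclusion}
This paper relates the two budgets of the POCGAGP to the guard number and the link radius of a world with integer corners in $[0,M]^2$. A randomized controller without a map can stay within a factor $O(\log M)$ of both, and a deterministic one cannot. For $4\le L\le g\le\sqrt M$, the worst-case trade-off for stationary agents is $tL$ rounds against $gM^{1/t}\log M$ agents, up to constant factors in each. With relocation, the bounds match once $\Omega(g\log^3M)$ agents are available. We leave open the exact trade-off for smaller relocating teams, and guarantees on the distance walked. The sets of sites and test points have polynomial size but a large exponent, so a practical version of PULSE would need a smaller discretization.

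\end{document}
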